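# The Worst-Case Price of Clairvoyance in Network Optimization: An Exact Capacity–Time Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing and scheduling of divisible traffic in multi-hop, multi-commodity networks with fixed link constraints, unlimited buffers, unknown edge costs and a known horizon $T$. The cost consists of transmission costs and a charge for undelivered traffic. Arrivals are arbitrary, and the benchmark knows all costs and arrivals in advance. The controller receives $s$ times the benchmark's capacity and $\gamma T$ additional slots. We prove that sub-linear regret is achievable on all networks if and only if $\gamma\ge g(s)$, where $g$ is given explicitly by a delay differential equation. In particular, the threshold is $e$ times the capacity at equal time, and $3/2$ times the time at equal capacity. On and above this frontier, an optimistic backpressure policy with traffic shaping has regret $O(\sqrt T)$, which is the minimax order. Strictly above it, a centralized policy has regret $O(\log T)$ for each fixed cost vector. Below it, there is a network on which the benchmark pays $O(1)$ and every causal policy pays $\Omega(T)$ for some arrival sequence.

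## I. Introduction

A network controller must decide when to forward traffic and along which links, usually without knowing the link costs or the future demand. For stationary demand, backpressure [2] and drift-plus-penalty [3] use queue lengths in place of traffic statistics. Unknown costs can be learned along the way. Fu and Modiano [4] obtained logarithmic regret for parallel servers. Chadaga and Modiano [1] treated multi-hop, multi-commodity networks with their Drift Plus Optimistic Penalty (DPOP) policy.

The formulation of [1] is our starting point. It charges for each transmission and for each packet left at the horizon, and it compares the controller with a *clairvoyant* policy that knows all future arrivals. DPOP has regret $O(\sqrt T\log T)$ when arrivals are independent, their rates are constant and strictly inside the stability region, and the terminal charge is large enough. Under these assumptions the future resembles the past, so clairvoyance is worth little. We ask what it takes to match the same benchmark when nothing is assumed about the traffic.

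Earlier work on arbitrary traffic restricts the adversary or the benchmark. Adversarial queueing theory limits the load in every window [5]. Universal scheduling competes with policies of limited lookahead [6]. Liang and Modiano [7], whose adversary also controls the channels, obtain sub-linear guarantees when the benchmark balances its queues over short windows or keeps a small backlog. They prove impossibility for an unrestricted adversary. None of these guarantees covers a benchmark that stores a long burst and spreads it over cheap links for the rest of the horizon.

We leave the traffic and the benchmark unrestricted, and use resource augmentation [8] to measure the value of clairvoyance. The controller gets $s$ times the capacity and $(1+\gamma)T$ slots. With known costs, $(s,\gamma)=(1,1)$ suffices trivially: wait until time $T$ and replay the optimal schedule. We determine every pair that suffices. The least sufficient extension $g(s)$, defined in (2), has the following values, rounded to three decimals.

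| Capacity factor $s$ | $1$ | $1.25$ | $1.5$ | $2$ | $\ge e$ |
|---|---|---|---|---|---|
| Extension $g(s)$ | $0.5$ | $0.302$ | $0.175$ | $0.041$ | $0$ |

The closest techniques come from scheduling a single resource. Bansal, Kimbrel and Pruhs [9] showed that $e$ is the optimal competitive ratio for the peak speed of a processor. Devanur, Makarychev, Panigrahi and Yaroslavtsev [10] gave a proof for unit jobs that uses an explicit fractional schedule. Our shaper generalizes that schedule, and our hard traffic profile generalizes the accelerating arrivals used for those lower bounds. The network problem has further difficulties. The controller must choose routes, match the benchmark's *cost* with ratio one, and learn that cost. Capacities are also fixed and known, so a lower bound has to come from the network's structure.

Our contributions, for the model of Section II, are as follows.

- We construct a traffic shaper that uses neither the topology nor the costs. On every arrival sequence, the static optimal costs of the shaped traffic sum to at most the clairvoyant cost (Theorem 1).
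- For $\gamma\ge g(s)$, a shaped version of DPOP has regret $O(\sqrt T)$, even against unbounded and adaptive arrivals (Theorem 2). This order is minimax optimal. If $\gamma>g(s)$ or $s>e$, a centralized policy has regret $O(\log T)$ with a cost-dependent constant (Theorem 3).
- For $\gamma<g(s)$, no finite competitive ratio holds across networks, even with known costs (Theorem 4). This is true for trees with zero transmission costs, and also for one commodity on parallel paths.
- In the stationary setting of [1], without augmentation, our analysis gives regret $O(\sqrt T)$ for every arrival rate and every terminal charge (Corollary 1). This includes the case of a small terminal charge, which [1] leaves open.

Section II gives the model, and Section III the shaper and the static bound. Sections IV and V present the policy and its analysis. Section VI proves the converse, and Section VII concludes.

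## II. Problem Formulation

*Network and Traffic Model.* The network is a directed graph $G=(\mathcal N,\mathcal E)$ with $n$ nodes and unlimited buffers, initially empty. In slot $t\in\{1,\dots,T\}$, an amount $a_{ik}(t)\ge0$ of commodity $k$ arrives at node $i\ne k$. It can move from slot $t+1$ onward, one hop per slot, and it leaves on reaching node $k$. Traffic is divisible. The arrivals are arbitrary and may depend on the controller's past actions and observations. For a nonnegative vector, $|\cdot|$ denotes the sum of its entries.

The edge loads that can be carried in one slot form a bounded, downward closed polytope $\Gamma\subset\mathbb R_+^{\mathcal E}$. Let $\mu_\ell^{\max}$ be the largest value of coordinate $\ell$ on $\Gamma$. We call the network *wired* if $\Gamma=\prod_\ell[0,\mu_\ell^{\max}]$, as in [1]. Other choices of $\Gamma$ model interference.

*Capacity and Time Budget.* Fix $s>0$ and $\gamma\ge0$. An $(s,\gamma)$-policy runs for $T'=\lceil(1+\gamma)T\rceil$ slots, with no arrivals after slot $T$. In each slot it causally chooses transmissions $\mu_{\ell k}(t)$ from

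$$\mathcal M_s=\Big\{\mu\ge0:\ (\mu_\ell)_{\ell\in\mathcal E}\in s\Gamma\Big\},\qquad \mu_\ell:=\sum_k\mu_{\ell k}.$$

A shortage of real traffic is filled with dummy traffic, which is paid for but enters no queue. We write $K=s\sum_\ell\mu_\ell^{\max}$.

*Cost Structure.* Edge $\ell$ has an unknown unit cost $c_\ell\in[0,C_{\max}]$. Whenever $\mu_\ell(t)>0$, the policy observes $c_\ell+\eta_\ell(t)$. Given the past and the current decision, $\eta_\ell(t)$ has mean zero and is $\sigma$-sub-Gaussian. With a terminal charge $C_B\ge0$, the cost of policy $\pi$ is

$$C^\pi=\sum_{t=1}^{T'}\sum_\ell c_\ell\,\mu_\ell(t)+C_B\cdot(\text{traffic undelivered after slot }T').$$

Let $C^*(a)$ be the least cost of any schedule for the realized arrivals $a$, with $s=1$ and $\gamma=0$. The regret is

$$R^\pi(T)=\mathbb E\,[\,C^\pi-C^*(a)\,].$$

For $(s,\gamma)=(1,0)$, this is the regret of [1] with dummy traffic charged and the horizon shifted by one slot. Policies know $G,\Gamma,T,s,\gamma,C_B,C_{\max}$ and $\sigma$.

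*Objective.* Find all pairs $(s,\gamma)$ for which every network has a policy with regret at most $o(T)$, uniformly over arrivals.

## III. Static Lower Bound on the Optimal Cost

The static bound of [1] is evaluated at the mean arrival rate, which does not exist here. We replace that rate by a shaped version of the actual arrivals.

For a demand vector $b\ge0$, let $f_p$ be the flow on a simple path $p$, let $f_\ell=\sum_{p\ni\ell}f_p$, and let $z_{ik}$ be the demand left unserved. Writing $c\cdot f=\sum_\ell c_\ell f_\ell$, define

$$\mathcal P_s(b;c)=\min_{f,z\ge0}\Big\{c\cdot f+C_B|z|\ :\ \sum_{p\text{ from }i\text{ to }k}f_p+z_{ik}=b_{ik}\ \ \forall i\ne k,\quad (f_\ell)\in s\Gamma\Big\}.$$

This linear program is always feasible.

The shaper and the frontier both come from the continuous solution of

$$r(y)=1\quad(y\le0),\qquad r'(y)=-\frac{r(y-1)}{s}\quad(y>0).\tag{1}$$

Integrating over successive unit intervals gives

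$$r(y)=\sum_{j=0}^{\lfloor y\rfloor+1}\frac{(-1/s)^j\,(y-j+1)^j}{j!},\qquad y\ge0 .$$

Let $y^*\in(0,\infty]$ be the first zero of $r$, and define

$$g(s)=\begin{cases}-r(y^*+1),&y^*<\infty,\\ 0,&y^*=\infty.\end{cases}\tag{2}$$

By (1), $r$ is strictly decreasing on $[0,y^*+1)$. Thus $g(s)$ is the depth of the first dip of $r$ below zero. For example, if $s\le1$ then $y^*=s$ and $g(s)=1/s-1/2$.

**Lemma 1.** *We have $y^*<\infty$ if and only if $s<e$. If $s\ge e$, then $r(y)\to0$ as $y\to\infty$. The function $g$ is continuous.*

The first statement is the classical oscillation threshold for (1) [11]. Appendix A proves the lemma.

*The shaper.* Let $\gamma\ge g(s)$. We call $y$ *virtual time* and associate with it the real time

$$\theta(y)=T\,(1-r(y)).$$

This map is an increasing bijection from $[0,y^*+1)$ to $[0,(1+g(s))T)$. Let $Y$ be its inverse, and put $Y(t)=y^*+1$ for $t\ge(1+g(s))T$. Equation (1) becomes

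$$s\,\theta'(y)=T-\theta(y-1).\tag{3}$$

The shaper releases each arrival uniformly over the next unit of virtual time. Formally, put

$$I_t=[Y(t),Y(t)+1)\quad(1\le t<T),\qquad J_u=[Y(u-1),Y(u))\quad(1\le u\le T').$$

The traffic released in slot $u$ is

$$b(u)=\sum_{t=1}^{T-1}\operatorname{length}(I_t\cap J_u)\;a(t).\tag{4}$$

Only terms with $t<u$ contribute, so the rule is causal. For $t<T$ we have $Y(t)<y^*$, so $I_t\subset[0,y^*+1)$. The intervals $J_u$ partition $[0,y^*+1)$. Hence all traffic arriving before slot $T$ is released by slot $T'$. The arrivals $a(T)$ are never released, but the benchmark cannot deliver them either.

**Theorem 1 (Sample-Path Static Bound).** *If $\gamma\ge g(s)$, then for every network, every $C_B\ge0$ and every arrival sequence,*

$$C^*(a)\ \ge\ \sum_{u=1}^{T'}\mathcal P_s(b(u);c)+C_B|a(T)|.$$

*Proof.* Decompose an optimal schedule into trajectories in the time-expanded graph. Let $f^t$ be the path flow followed by the delivered part of $a(t)$, with cycles erased. Let $z^t$ be the undelivered part. Costs are nonnegative and $z^T=a(T)$, so

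$$C^*(a)\ge\sum_{t<T}\big(c\cdot f^t+C_B|z^t|\big)+C_B|a(T)|.\tag{5}$$

For $y\in(0,y^*+1)$, let $\mathcal S(y)=\{t:y\in I_t\}$. Each $t\in\mathcal S(y)$ has $Y(t)>y-1$, and hence $t\ge\theta(y-1)$. The benchmark therefore has at most $T-\theta(y-1)$ slots in which to move these arrivals. Since $\Gamma$ is convex and downward closed, (3) gives

$$\Big(\sum_{t\in\mathcal S(y)}f^t_\ell\Big)_{\ell\in\mathcal E}\in\big(T-\theta(y-1)\big)\Gamma=s\,\theta'(y)\,\Gamma.\tag{6}$$

Now define

$$(f(u),z(u))=\sum_{t<T}\operatorname{length}(I_t\cap J_u)\,(f^t,z^t)=\int_{J_u}\sum_{t\in\mathcal S(y)}(f^t,z^t)\,dy .$$

By (4), this pair meets the demand constraints for $b(u)$. By (6) and $\int_{J_u}\theta'\le1$, its edge loads lie in $s\Gamma$. It is therefore feasible for $\mathcal P_s(b(u);c)$. Each $I_t$ has length one, so the objective values of these pairs add up to the sum in (5). ∎

The controller cannot compute the flows $f(u)$, because they depend on future arrivals. Their existence is enough for a drift argument.

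## IV. Shaped Drift Plus Optimistic Penalty Policy

The policy $\pi_S$ applies the DPOP decision rule of [1] to the shaped traffic. Released traffic enters *active queues* $Q_{ik}$, with $Q(1)=0$ and $Q_{kk}\equiv0$. Traffic may also be *parked*, in which case it stays where it is and incurs the terminal charge. Parking plays the role of dropping in finite-buffer drift-plus-penalty methods [12].

Let $N_\ell(t)$ be the number of observations of edge $\ell$ before slot $t$, and let $\bar c_\ell(t)$ be their mean. Put $\hat c_\ell(t)=0$ if $N_\ell(t)=0$. Otherwise, let $\hat c_\ell(t)$ be the projection onto $[0,C_{\max}]$ of

$$\bar c_\ell(t)-\beta(N_\ell(t)),\qquad \beta(m)=\sigma\sqrt{\frac{8\log(2T'/m)}{m}}.\tag{7}$$

This form of confidence radius is due to Audibert and Bubeck [13].

**Algorithm 1 (Shaped DPOP).** Set $\nu=\sqrt{T'}$. In each slot $t=1,\dots,T'$:

1. Compute $\hat c(t)$ from (7).
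2. Choose $\mu(t)\in\mathcal M_s$ to maximize $\displaystyle\sum_{\ell=(i,j)}\sum_k\mu_{\ell k}\big(Q_{ik}(t)-Q_{jk}(t)-\nu\hat c_\ell(t)\big)$.
3. Transmit from the active queues, using dummy traffic only when a queue runs out. Record the observed costs.
4. Release $b(t)$ according to (4). Add $\bar b_{ik}(t)=\min\{b_{ik}(t),K\}$ to active queue $(i,k)$ and park the rest.
5. Park whatever exceeds $\nu C_B$ in each active queue. The remainder is $Q(t+1)$.

In a wired network, step 2 separates over edges. Each edge serves its commodity of largest weight at full rate if that weight is positive, and otherwise idles. Once the constants are fixed, the policy then uses only local information.

The policy may hold $\Theta(T)$ traffic at the sources, and this is unavoidable. Let $M=\max\{2s,1\}$ and $C_B\ge1$. Take a free path of capacity $1$ and a unit-cost path of capacity $M$, and let $M$ units arrive in each of the first $\lfloor T/M\rfloor$ slots. The benchmark pays $O(1)$. During the burst, a policy can send at most $T/2$ units for free. It must therefore hold $\Omega(T)$ units or pay $\Omega(T)$.

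## V. Regret Analysis

**Theorem 2 (Regret on and above the Frontier).** *Let $\gamma\ge g(s)$. For every network, cost vector, terminal charge and arrival process,*

$$R^{\pi_S}(T)\le\Big(\tfrac52n^2K^2+n^2C_B^2+20\,\sigma K\Big)\sqrt{T'}+KC_{\max}.$$

*Proof.* We separate a queueing part, bounded on every sample path, from a learning part. Let $\Phi(t)=\frac12\sum_{i,k}Q_{ik}(t)^2$ and $B=\frac52n^2K^2$. Let $d(t)$ be the amount parked in slot $t$.

**Lemma 2 (Drift Bound).** *For every $(f,z)$ feasible for $\mathcal P_s(b(t);c)$,*

$$\Phi(t+1)-\Phi(t)+\nu\big(\hat c(t)\cdot\mu(t)+C_Bd(t)\big)\le B+\nu\big(\hat c(t)\cdot f+C_B|z|\big).$$

**Lemma 3 (Learning Error).** *Let $f_\ell(t)\in[0,s\mu_\ell^{\max}]$ be arbitrary random variables, and put*

$$Z=\sum_{t\le T'}\sum_\ell\big(\mu_\ell(t)-f_\ell(t)\big)\big(c_\ell-\hat c_\ell(t)\big).$$

*Then $\mathbb E Z\le K\big(C_{\max}+20\,\sigma\sqrt{T'}\big)$.*

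These lemmas are proved in Appendices B and C. At the end of the run, undelivered traffic is parked, active, or part of $a(T)$. Hence

$$C^{\pi_S}=\sum_t\big(c\cdot\mu(t)+C_Bd(t)\big)+C_B|Q(T'+1)|+C_B|a(T)|.$$

Apply Lemma 2 to an optimal solution $(f(t),z(t))$ of $\mathcal P_s(b(t);c)$ and sum over $t$. Using $\Phi(1)=0$, $\Phi\ge0$ and $|Q|\le n^2\nu C_B$, we obtain

$$C^{\pi_S}\le\sum_t\mathcal P_s(b(t);c)+C_B|a(T)|+\frac{BT'}{\nu}+n^2\nu C_B^2+Z.\tag{8}$$

By Theorem 1, the first two terms total at most $C^*(a)$. Lemma 3 and $\nu=\sqrt{T'}$ finish the proof. ∎

No fixed augmentation improves this order uniformly over costs.

**Proposition 1.** *For every $(s,\gamma)$, there is a wired two-path network with constant arrivals on which every policy has regret $\Omega(\sqrt T)$ for some cost vector, which may depend on $T$.*

For a fixed cost vector, any slack in the budget permits a much smaller regret.

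**Theorem 3 (Regret Strictly above the Frontier).** *Suppose $\gamma>g(s)$ or $s>e$. Every network has a centralized policy with $R^\pi(T)\le O(\log T)$. The constant may depend on the cost vector and the other model parameters, but not on the arrivals.*

Appendices D and E prove these two results. Theorem 3 needs no uniqueness or non-degeneracy assumption on the static problem.

The drift analysis also gives two results that apply without augmentation.

**Corollary 1 (Stationary Traffic).** *Let $(s,\gamma)=(1,0)$. Suppose each $a(t)$ is independent of the past, with mean $\lambda$ and uniformly bounded second moments. Run Algorithm 1 with $\bar b(t)=b(t)=a(t)$. Then the regret is $O(\sqrt T)$ for every $\lambda\ge0$ and every $C_B\ge0$.*

*Proof.* Averaging the benchmark's flows over time gives $C^*(a)\ge T\,\mathcal P_1\big(\frac1T\sum_ta(t);c\big)$. The value $\mathcal P_1$ is convex in the demand, so $\mathbb E C^*(a)\ge T\,\mathcal P_1(\lambda;c)$.

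Repeat Appendix B with an optimal solution of $\mathcal P_1(\lambda;c)$ as the comparison flow. The inequality of Lemma 2 then holds with $B$ replaced by

$$\frac12\sum_{i\ne k}\big(K^2+(K+a_{ik}(t))^2\big)+\sum_{i\ne k}Q_{ik}(t)\big(a_{ik}(t)-\lambda_{ik}\big).$$

The first sum has bounded mean, and the second has mean zero. Summing over $t$ and applying Lemma 3 gives $\mathbb E C^\pi\le T\,\mathcal P_1(\lambda;c)+O(\sqrt T)$. ∎

For the second result, define the *savings* of a schedule as $C_B\sum_t|a(t)|$ minus its cost.

**Corollary 2.** *Let $s\le e$ and $\gamma=0$. There is a policy whose expected savings, on every arrival sequence, are at least $s/e$ times the benchmark's savings minus $O(\sqrt T)$.*

*Proof.* Park a fraction $1-s/e$ of every arrival. Run Algorithm 1 on the rest, using the shaper for capacity factor $e$. Inequality (8) applies to this traffic. The claim follows from $\mathcal P_s(\frac se b;c)=\frac se\mathcal P_e(b;c)$ and Theorem 1. ∎

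We do not claim that the fraction $s/e$ is optimal.

## VI. Linear Regret below the Frontier

**Theorem 4 (Converse).** *Let $0\le\gamma<g(s)$. The following statements hold even for randomized policies that know the costs.*

*(a) There is a wired tree network with one source and zero transmission costs that has the following property for every $C_B>0$. For every policy and all large $T$, some arrival sequence with entries at most $1$ has $C^*(a)=O(1)$ and $\mathbb E C^\pi=\Omega(T)$.*

*(b) For each $\kappa\ge1$, there is a wired single-commodity network of parallel paths, with path costs at most $1$, that has the following property for every $C_B\ge1$. For every policy and all large $T$, some arrival sequence has $\mathbb E C^\pi\ge\kappa\,C^*(a)+\Omega(T)$. The arrivals in each slot are at most half of the benchmark's capacity.*

Both constructions use one traffic profile, obtained by running (1) backward from $y^*$.

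**Lemma 4 (Hard Profile).** *Let $s<e$. There are a continuous function $\alpha:[0,1]\to(0,1]$ and an increasing bijection $V:[0,1]\to[0,1]$ such that*

$$\int_{x'}^{x}\alpha\le V(x)\,(1-x')\quad(0\le x'\le x\le1),\tag{9}$$

$$\int_0^1\alpha=s\int_0^1V+s\,g(s).\tag{10}$$

The proof is in Appendix F. Inequality (9) says that rate $V(x)$ suffices in hindsight if the traffic stops at time $xT$. Identity (10) says that a controller limited to $s$ times this rate needs $g(s)T$ extra slots. Each of the two networks enforces such a limit.

*Proof of Theorem 4.* Let $\delta=s(g(s)-\gamma)$, which lies in $(0,1]$ by (10). Fix an integer $m\ge4s/\delta$, and put

$$\alpha_t=T\int_{(t-1)/T}^{t/T}\alpha\ \le1,\qquad t_j=\lfloor jT/m\rfloor,\qquad V_j=V(j/m).$$

For $1\le j<m$, phase $j$ consists of slots $t_{j-1}+1,\dots,t_j$. Phase $m$ consists of slots $t_{m-1}+1,\dots,T'$. Let $T_j$ be the length of phase $j$. The right Riemann sum of $V$ exceeds its integral by at most $1/m$, so (10) gives

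$$\sum_{t=1}^T\alpha_t-s\sum_{j=1}^mV_jT_j\ \ge\ \Big(\delta-\frac sm\Big)T-O(1)\ \ge\ \frac{3\delta T}{4}-O(1).\tag{11}$$

Consider a work-conserving queue of rate $V_j$ that receives $\alpha_1,\dots,\alpha_{t_j}$ and nothing afterward. By Lindley's recursion and (9), its backlog after slot $T$ is

$$\max_{t\le t_j}\Big[\sum_{u=t}^{t_j}\alpha_u-V_j(T-t)\Big]^+\le V_j\le1.\tag{12}$$

**(a) The tree.** Fix an integer $D\ge\max\{2,\,4s(1+\gamma)/\delta\}$. One level-1 edge leaves the source. For $j<m$, each level-$j$ edge is followed by $D$ edges of level $j+1$. Each leaf is a destination. A level-$j$ edge has $D^{m-j}$ leaves below it, and its capacity is $D^{m-j}(V_j+1/D)$.

Choose a leaf $\omega$ uniformly at random. Let $\ell_1,\dots,\ell_m$ be the edges leading to it, let $\Lambda_j$ be the set of leaves below $\ell_j$, and put $\Lambda_{m+1}=\emptyset$. In each slot $t\le T$ of phase $j$, an amount $\alpha_t$ arrives at the source for every destination in $\Lambda_j$.

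The benchmark reserves rate $V_j$ along the path to each leaf in $\Lambda_j\setminus\Lambda_{j+1}$. These reservations are feasible:

- On $\ell_j$, they total at most $D^{m-j}V_j+D^{m-j-1}$.
- Below any other edge, of level $i$ say, all leaves belong to one set $\Lambda_j\setminus\Lambda_{j+1}$ with $j<i$. The total there is $D^{m-i}V_j\le D^{m-i}V_i$.

By (12), each commodity ends with at most one unit at the source and at most $m-1$ units in transit. Hence $C^*(a)\le C_B\,mD^{m-1}$ for every $\omega$.

Now fix a causal policy. Let $X_j$ be the amount of commodity $\omega$ that crosses $\ell_j$ during phase $j$. Traffic that crosses $\ell_j$ before phase $j$ must have crossed $\ell_{j-1}$ by the end of phase $j-1$. By induction, at most $X_1+\dots+X_j$ crosses $\ell_j$ by the end of phase $j$. In particular, at most $\sum_jX_j$ is delivered to $\omega$.

The arrivals through phase $j$ depend on $\omega$ only through $\ell_j$. Given $\ell_j$ and the policy's history through that phase, $\omega$ is therefore uniform on $\Lambda_j$. The capacity of $\ell_j$ then gives

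$$\mathbb E X_j\le s\,(V_j+1/D)\,T_j.$$

By (11) and the choice of $D$, the expected undelivered amount is at least $\delta T/2-O(1)$. Some fixed $\omega$ attains this bound.

**(b) The parallel paths.** Let $\varepsilon=\delta/(4m\kappa)$. Join the source to the destination by $m+1$ disjoint two-hop paths. Path $j\le m$ has capacity $V_j-V_{j-1}$, and path $m+1$ has capacity $1$, so the total capacity is $2$. The first edge of path $j$ costs $c_j=\varepsilon^{m+1-j}$, and the second edge is free.

For $1\le j\le m$, let $a^j$ be the sequence $\alpha_1,\dots,\alpha_{t_j},0,\dots,0$. Using only paths $1,\dots,j$, the benchmark achieves $C^*(a^j)\le c_jT+2C_B$, by (12).

Run a causal policy on $a^m$. Let $U_j$ be the expected real traffic that it places on paths of index greater than $j$ during phase $j$. Include in $U_m$ the expected traffic that never leaves the source. Paths $1,\dots,j$ accept at most $sV_jT_j$ in phase $j$. By (11), for large $T$ some $j$ has $U_j\ge\delta T/(2m)$.

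The sequences $a^j$ and $a^m$ agree through phase $j$. The policy's expected cost on $a^j$ is therefore at least $c_{j+1}U_j$; for $j=m$ this uses $C_B\ge1$. On that sequence,

$$\mathbb E C^\pi-\kappa\,C^*(a^j)\ \ge\ c_{j+1}\Big(\frac{\delta}{2m}-\kappa\varepsilon\Big)T-2\kappa C_B\ \ge\ \frac{\varepsilon^m\delta}{4m}\,T-2\kappa C_B.\qquad∎$$

Theorems 2 and 4 together settle the objective of Section II. **Sub-linear regret is achievable on all networks if and only if $\gamma\ge g(s)$.**

## VII. Conclusion

For divisible traffic, fixed link constraints and a known horizon, we determined how much capacity and time compensate for not knowing future arrivals. The answer, in the worst case over networks, is a single curve. On the curve, a shaped backpressure policy matches the clairvoyant cost up to $O(\sqrt T)$. Below it, no finite competitive ratio holds across networks. Learning the edge costs does not move the curve.

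A particular network may need less augmentation, and characterizing its own frontier remains open. So do the optimal savings ratio below the curve and the extension to time-varying links.

## Appendix A: Proof of Lemma 1

Let $s\ge e$ and $h(y)=e^yr(y)$. Then $h$ is positive and strictly increasing on $[-1,0]$. For $y>0$,

$$h'(y)=h(y)-\frac es\,h(y-1),\qquad h'(0+)=1-\frac1s>0.$$

Suppose $h'$ first vanishes at $y_0>0$. Then $h$ is positive and strictly increasing on $[-1,y_0]$, so $h'(y_0)\ge h(y_0)-h(y_0-1)>0$. This is a contradiction, and hence $r>0$ everywhere. By (1), $r$ decreases to a limit, and that limit must be zero.

Conversely, suppose $r>0$ everywhere. Then $r$ is nonincreasing, and for $y\ge0$,

$$r(y)\ge r(y)-r(y+\tfrac12)\ge\frac{r(y-\frac12)}{2s}.$$

Thus $\rho(y)=r(y-1)/r(y)$ lies in $[1,4s^2]$ for $y\ge1$. Dividing (1) by $r$ and integrating gives $\log\rho(y)=\frac1s\int_{y-1}^y\rho$ for $y\ge1$. With $\rho_0=\liminf_{y\to\infty}\rho(y)$, we obtain $\rho_0/s\le\log\rho_0\le\rho_0/e$. Therefore $s\ge e$.

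For continuity, write $r_s$ for the solution, which is jointly continuous in $(s,y)$. For $s<e$ it changes sign strictly at its first zero, so $y^*$ and $g$ are continuous on $(0,e)$. Now fix $y>0$. For $s<e$ close enough to $e$, we have $y^*>y+1$, and so

$$g(s)=\frac1s\int_{y^*-1}^{y^*}r_s\le\frac{r_s(y)}s.$$

Letting $s\uparrow e$ and then $y\to\infty$ gives $g(e-)=0$. ∎

## Appendix B: Proof of Lemma 2

We omit the slot index. Fix a queue $(i,k)$ with $i\ne k$. Let $\mu^{\rm in},\mu^{\rm out}\le K$ be its planned inflow and outflow. Its content $X$ before step 5 satisfies

$$0\le X\le[Q-\mu^{\rm out}]^++\mu^{\rm in}+\bar b.$$

Hence

$$X^2\le Q^2+K^2+(K+\bar b)^2+2Q(\mu^{\rm in}+\bar b-\mu^{\rm out}).$$

Let $Q^+=\min\{X,\nu C_B\}$ be the new content and $o=X-Q^+$ the overflow. Then $X^2\ge(Q^+)^2+2\nu C_B\,o$. Sum over queues, use $\bar b\le K$, and add $\nu\hat c\cdot\mu$ to both sides. This gives

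$$\Delta\Phi+\nu\big(\hat c\cdot\mu+C_B|o|\big)\le B+\sum_{i,k}Q_{ik}\bar b_{ik}-\sum_{\ell=(i,j)}\sum_k\mu_{\ell k}\big(Q_{ik}-Q_{jk}-\nu\hat c_\ell\big).$$

The path flow $f$ induces an element of $\mathcal M_s$. By step 2, replacing $\mu$ on the right by this element cannot decrease the right side. Queue differences telescope along each path, and $Q_{kk}=0$. The right side is therefore at most

$$B+\nu\,\hat c\cdot f+\sum_{i,k}Q_{ik}\big(\bar b_{ik}-b_{ik}+z_{ik}\big).$$

The served demand $b_{ik}-z_{ik}$ is at most both $b_{ik}$ and $K$, so each bracket is nonnegative. Since $Q_{ik}\le\nu C_B$, the last sum is at most $\nu C_B(|z|-|b-\bar b|)$. The lemma follows because $d=|o|+|b-\bar b|$. ∎

## Appendix C: Proof of Lemma 3

Fix an edge $\ell$. Let $S_m$ be the sum of the noise in its first $m$ observations, or in all of them if there are fewer. The decision to observe precedes the noise. The martingale variance identity and the maximal inequality for exponential supermartingales therefore give, for $w\ge0$ and either sign,

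$$\mathbb E S_m^2\le m\sigma^2,\qquad \mathbb P\Big(\max_{m\le M}\pm S_m\ge w\Big)\le e^{-w^2/(2\sigma^2M)}.\tag{13}$$

Every slot with $\mu_\ell(t)>0$ increases $N_\ell$ by one. Projection onto $[0,C_{\max}]$ increases neither one-sided estimation error. The contribution of $\ell$ to $Z$ is thus at most $s\mu_\ell^{\max}$ times

$$C_{\max}+\sum_{m\le T'}\Big(\beta(m)+\frac{|S_m|}m\Big)+T'\max_{m\le T'}\Big[\frac{S_m}m-\beta(m)\Big]^+.\tag{14}$$

Since $\beta$ is decreasing,

$$\sum_{m\le T'}\beta(m)\le\int_0^{2T'}\beta=4\sqrt{2\pi}\,\sigma\sqrt{T'}\le11\,\sigma\sqrt{T'}.$$

By (13), $\sum_{m\le T'}\mathbb E|S_m|/m\le2\sigma\sqrt{T'}$.

For the maximum, split the range of $m$ into blocks $q\le m<2q$, where $q\le T'$ is a power of two. On such a block, $\beta(m)\ge\beta_q:=2\sigma\sqrt{\log(T'/q)/q}$. By (13), the expected maximum over the block is at most

$$\int_0^\infty e^{-q(\beta_q+w)^2/(4\sigma^2)}\,dw\le\frac q{T'}\,\sigma\sqrt{\frac\pi q}.$$

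These bounds sum to at most $7\sigma/\sqrt{T'}$. Hence (14) has mean at most $C_{\max}+20\sigma\sqrt{T'}$. Summing over edges proves the lemma. ∎

## Appendix D: Proof of Proposition 1

We use the standard two-point argument. Take two disjoint two-hop paths of unit capacity, one unit of arrivals per slot, $C_B=C_{\max}=1$, and independent standard Gaussian noise. Let $\Delta=1/(4\sqrt{T'})$. Under hypothesis $i\in\{1,2\}$, the first edge of path $i$ costs $\frac12-\Delta$, and the first edge of the other path costs $\frac12+\Delta$. The second edges are free.

Under either hypothesis, $C^*\le(\frac12-\Delta)T+2$. Let $X_i$ be the amount delivered along path $i$. The regret under hypothesis $i$ is at least $2\Delta(T-\mathbb E_iX_i)-2$.

Even if all edges are observed in every slot, the Kullback–Leibler divergence between the hypotheses is $4T'\Delta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Since $X_1+X_2\le T$,

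$$\mathbb E_1X_1+\mathbb E_2X_2\le T+\mathbb E_1X_1-\mathbb E_2X_1\le\tfrac32T.$$

The two regrets therefore sum to at least $\Delta T-4=\Omega(\sqrt T)$. ∎

## Appendix E: Proof of Theorem 3

*Policy.* By Lemma 1, there is $s_0<s$ with $\gamma\ge g(s_0)$. Use the shaper for $s_0$, and replace the radius in (7) by $2\sigma\sqrt{(\log T')/m}$. Let $W=\lceil ns_0/(s-s_0)\rceil$.

In slot $u$, compute an optimal solution $(\hat f(u),\hat z(u))$ of $\mathcal P_{s_0}(b(u);\hat c(u))$, and park $\hat z(u)$. Split each $\hat f_p(u)$ into $W$ equal pieces, numbered $0,\dots,W-1$. Piece $j$ crosses the $h$-th edge of $p$ in slot $u+j+h-1$. This traffic is available, because $b(u)$ arrived before slot $u$.

The transmissions in any slot come from at most $W+n$ values of $u$. Each contributes at most $\hat f_\ell(u)/W$ to edge $\ell$. The load thus lies in $\frac{W+n}{W}s_0\Gamma\subset s\Gamma$, and the policy is feasible. At most $(W+n)K$ routed traffic is unfinished after slot $T'$. By Theorem 1,

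$$C^\pi-C^*(a)\le\sum_u\epsilon(u)+C_B(W+n)K,\tag{15}$$

where $\epsilon(u)=c\cdot\hat f(u)+C_B|\hat z(u)|-\mathcal P_{s_0}(b(u);c)$.

Let $(f^*,z^*)$ be optimal for the true costs in slot $u$. Optimality for $\hat c$ gives $\epsilon(u)\le(c-\hat c)\cdot(\hat f-f^*)\le KC_{\max}$. By (13) and a union bound, with probability at least $1-2|\mathcal E|/T'$, all edges and slots satisfy

$$0\le w_\ell(u):=c_\ell-\hat c_\ell(u)\le\min\Big\{C_{\max},\ 4\sigma\sqrt{\frac{\log T'}{N_\ell(u)}}\Big\}.\tag{16}$$

The complementary event contributes $O(1)$ to the regret, so assume (16).

*A gap independent of the demand.* Add slack variables to write the static problem in equality form. Its constraint matrix does not depend on $b$. A *circuit* is a nonzero kernel vector of minimal support, normalized to have $\ell_1$-norm one. There are finitely many circuits. We use the conformal decomposition theorem [14]: every kernel vector $\xi$ is a positive combination of circuits $q$ such that each nonzero coordinate of $q$ has the sign of the corresponding coordinate of $\xi$.

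Let $F$ and $\hat F$ be the linear objectives for $c$ and $\hat c(u)$. Put

$$\Delta=\frac1{2n}\min\{F(q):\ q\text{ is a circuit with }F(q)>0\},$$

or $\Delta=1$ if there is no such circuit. This number does not depend on the arrivals or on $T$.

Decompose the computed solution minus the true optimal solution conformally as $\sum_j\zeta_jq^j$, with $\zeta_j>0$. Subtracting one term from the computed solution preserves feasibility, so $\hat F(q^j)\le0$. Let $\bar q^{\,j}_\ell=\sum_{p\ni\ell}[q^j_p]^+$, and note that $\sum_\ell\bar q^{\,j}_\ell\le n$. Then

$$F(q^j)\le F(q^j)-\hat F(q^j)\le\sum_\ell w_\ell\,\bar q^{\,j}_\ell\le n\Delta+\sum_{\ell:\,w_\ell>\Delta}w_\ell\,\bar q^{\,j}_\ell .$$

Either $F(q^j)\le0$ or $n\Delta\le F(q^j)/2$. In both cases, $F(q^j)$ is at most twice the last sum. Conformality gives $\sum_j\zeta_j[q^j_p]^+=[\hat f_p-f_p^*]^+\le\hat f_p$. Therefore

$$\epsilon(u)\le2\sum_{\ell:\,w_\ell(u)>\Delta}w_\ell(u)\,\hat f_\ell(u).\tag{17}$$

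*Counting.* Fix $\ell$, and let $u_1<u_2<\cdots$ be the slots with $\hat f_\ell(u)>0$. Each $u_i$ schedules an observation of $\ell$ in $[u_i,u_i+n-2]$, and one observation serves at most $n$ such slots. Hence $N_\ell(u_i)\ge(i-n)/n$.

By (16), edge $\ell$ contributes to (17) in at most $n(1+16\sigma^2\Delta^{-2}\log T')$ slots. Each contribution is at most $2C_{\max}s\mu_\ell^{\max}$. Summing over edges and using (15) proves the theorem. ∎

## Appendix F: Proof of Lemma 4

For $y\ge0$, let $v(y)=r(y^*-y)$. This function increases strictly from $0$ to $1$ on $[0,y^*]$ and equals $1$ afterward. By (1),

$$v'(y)=v(y+1)/s\qquad(0<y<y^*).$$

Parametrize $x\in[0,1]$ by $x=1-r(y)$ with $y\in[0,y^*]$, and define

$$V(x)=v(y),\qquad\alpha(x)=v(y+1),\qquad A(y)=\int_0^{x}\alpha .$$

Extend $A$ continuously by constants to $y<0$ and $y>y^*$. On $(0,y^*)$ we have $A'(y)=-v(y+1)r'(y)$. Consequently, for $y\in(0,y^*+1)\setminus\{1,y^*\}$,

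$$A'(y)=v'(y)\,r(y-1),\qquad A'(y-1)=-v(y)\,r'(y-1).$$

Both sides of the first identity vanish for $y>y^*$, and both sides of the second vanish for $y<1$. Subtract the identities and integrate from $0$, where $v(0)=0$. This gives

$$A(y)-A(y-1)=v(y)\,r(y-1)\qquad(0\le y\le y^*+1).\tag{18}$$

To prove (9), fix $y\in[0,y^*]$ and consider

$$H(w)=A(y)-A(w)-v(y)r(w),\qquad0\le w\le y.$$

Its derivative is $-r'(w)\big(v(y)-v(w+1)\big)$. This is nonnegative for $w<y-1$ and nonpositive for $w>y-1$. Thus $H$ is largest at $w=\max\{y-1,0\}$. It vanishes there by (18), since $A$ and $r$ are constant on $(-\infty,0]$. Hence $H\le0$, which is (9).

To prove (10), integrate (18) over $[0,y^*+1]$. The left side gives $A(y^*)=\int_0^1\alpha$. By (1), the right side gives

$$-s\int_0^{y^*}v\,r'-s\int_{y^*}^{y^*+1}r'=s\int_0^1V+s\,g(s).\qquad∎$$
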